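\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[ruled,noline]{algorithm2e}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{Tight lower bounds for variable metric finite-sum methods in dimensions far below the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable metric stochastic methods are most attractive when the sample size $n$ is much larger than the dimension $d$. The known tight lower bounds for smooth finite sums leave this case open, since they require $d\gtrsim n$ or restrict the method. In this paper, we consider $n\ge3200$ smooth strongly convex components with condition number $30\le\kappa\le n^2$. We prove that, once $d\ge C(1+\kappa/n)\ln^2n$, every randomized method needs $\Omega\big(n+n\ln(1/\eps)/\ln(1+\sqrt{n/\kappa})\big)$ oracle calls to reduce the distance to the solution by a factor $\eps\le1/64$. The dimension does not depend on $\eps$, and the oracle may return Hessians and proximal points in any metric. For $\eps\le1/\kappa$, known variance reduced methods with scalar stepsizes attain this bound up to a constant. The bound survives, with a logarithmic change in the dimension, if polynomially many consecutive calls to one component are charged as a single visit. For $d\le n$, we show that the optimal number of such visits is $n+\min\{\sqrt{n\kappa},n\sqrt d\}$ up to logarithmic factors, so that in this model the threshold $d\approx\kappa/n$ is sharp.
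\end{abstract}

\section{Introduction}\label{sin}
\IEEEPARstart{O}{ur} subject is the finite-sum problem
\begin{equation}\label{prob}
\min_{w\in\R^d}P(w)=\frac1n\sum_{i=1}^nf_i(w),
\end{equation}
where each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. Lower bounds for \eqref{prob} also apply to composite problems, since the regularizer may be zero. Writing $w_*$ for the minimizer, we ask for a point $\hat w$ with
\begin{equation}\label{acc}
\|\hat w-w_*\|\le\eps\|w_*\|.
\end{equation}

Variance reduced methods such as SVRG \cite{svrg} and SARAH \cite{sarah} solve \eqref{prob} at a linear rate with scalar stepsizes. For $\eps\le1/\kappa$, Katyusha \cite{katyusha} when $\kappa\ge n$, and the SVRG variant of Hannah et al. \cite{hannah} when $\kappa\le n$, achieve \eqref{acc} with probability $2/3$ using $O(N)$ component gradients, where
\begin{equation}\label{rate}
N=n+\frac{n\ln(1/\eps)}{\ln(1+\sqrt{n/\kappa})}.
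\end{equation}
For $\kappa\ge n$ this is of order $\sqrt{n\kappa}\ln(1/\eps)$.

One may hope to do better by learning a metric. Yu, Liu, Dai and Sun \cite{yu} equipped proximal SARAH with a diagonal Barzilai-Borwein metric, building on Park et al. \cite{park}. Two of their test problems have $(n,d)=(49990,22)$ and $(581012,54)$. For data of this shape, one pass supplies far more secant pairs than a full $d\times d$ matrix has entries. This raises the question of whether some metric, diagonal or not, improves on \eqref{rate} when $d\ll n$.

The existing lower bounds do not answer it. The constructions in \cite{agarwal,lan,zhang} and that of Woodworth and Srebro \cite{ws}, which covers all randomized methods, give each component or pair of components its own subspace. Their dimension is thus at least of the order of $n$, and it grows with the accuracy. Arjevani and Shamir \cite{as16,as17} obtained bounds in small dimension, but for methods with obliviousness and linear algebraic restrictions. Their instances are quadratic, and an unrestricted method solves them after $n$ Hessian calls. The recent second-order bounds in \cite{tk,zclz} also concern restricted classes of methods. On the other hand, some condition on $d$ is necessary, because cutting plane methods need only $O(nd\ln(\kappa/\eps))$ gradients, see \cite{dong}.

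In this paper, we prove that \eqref{rate} is a lower bound for all randomized methods as soon as
\[
d\ge C(1+\kappa/n)\ln^2n,
\]
provided that $n\ge3200$, $30\le\kappa\le n^2$ and $\eps\le1/64$. For $\kappa=O(n)$ this dimension is polylogarithmic in $n$. It is also independent of $\eps$, so the worst-case rate does not improve even after many more than $d$ passes. The method may use Hessians, scaled proximal operators in any metric, and long local computations on a single component. When such local computations count as one step, we show that the factor $\kappa/n$ in the dimension is optimal up to logarithms.

Several ingredients of the proof come from earlier work. Placing the links of a chain in randomly chosen components is due to \cite{as17}. Links that ignore small inner products appear in \cite{nem94,ws}. A wall that stops long probes from exposing hidden directions was introduced by Bubeck et al. \cite{wall} for parallel nonsmooth optimization, and repeating a construction at smaller scales goes back to \cite{ny}. We add a smooth wall behind which a link keeps curvature of order $L$, and a nesting operation that reuses the same $d$ coordinates at every scale without letting the condition number accumulate.

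Section \ref{scon} defines the oracle and constructs the hard problems. Section \ref{sana} proves the lower bounds and the sharpness of the dimension. Section \ref{send} discusses the scope of the results.

\section{The oracle and the hard problems}\label{scon}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\B$ is the unit ball, and $c,C$ denote positive absolute constants.

\subsection{The oracle}
A \emph{call} consists of an index $i$ and a proper closed convex function $h$, both chosen by the method. The oracle returns
\[
w=\arg\min_x\{f_i(x)+h(x)\},
\]
together with $f_i(w)$ and every derivative of $f_i$ that exists at $w$. If $h$ is the indicator of a point, this is an ordinary derivative query. If $h(x)=\frac12\|x-y\|_A^2$, it is the scaled proximal operator $\mathrm{prox}_{f_i}^A(y)$.

Given $Q\ge1$, a \emph{visit} is a run of at most $Q$ consecutive, possibly adaptive, calls with the same index. For $Q=1$, visits are calls. A \emph{method} is any measurable randomized rule that chooses its calls and its output from earlier answers. Its memory and arithmetic are unlimited.

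\subsection{One level}
We normalize $\mu=1$ and work under the following assumption, in which $C$ is sufficiently large.
\begin{ass}\label{a1}
$n\ge3200$, $30\le\kappa\le n^2$, and
\[
d\ge C(1+\kappa/n)\ln n\,\ln(nQ).
\]
\end{ass}

Set $L_0=\kappa/30$, $L_1=4L_0$, $\beta=L_0/(18n)$ and
\[
K=\max\{1,\lfloor\sqrt{\beta/8}\rfloor\},\qquad q=\min\{2^{-1/K},\beta/8\}.
\]
With $\tau=q^K$, these definitions give
\begin{equation}\label{par}
\tau\le\tfrac12\le q^{K-1},\qquad 1-q\ge\frac1{2K},\qquad q\le\frac{\beta}{8K^2}.
\end{equation}
Let $B=\lceil\ln n/\ln(1/\tau)\rceil$, $M=BK$ and $J=M+K$. Then $q^M=\tau^B\le1/n$ and $J\le\sqrt n(\log_2n+2)\le n/2$. Since $K^2\le1+\kappa/n$, we can split $\R^d$ into orthogonal blocks $E_0,\ldots,E_B$, each of dimension at least
\begin{equation}\label{dim}
D=6400K^2\ln(32n^3Q).
\end{equation}
We write $x_{[b]}$ for the part of $x$ in $E_b$ and $\B_b$ for the unit ball of $E_b$. An index $k\in\{1,\ldots,J\}$ belongs to block $b(k)=\lfloor(k-1)/K\rfloor$.

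The random data of a level are the following, drawn independently:
\begin{itemize}
\item in each block $E_b$, a uniformly random orthonormal system $\{v_k:b(k)=b\}$;
\item a uniformly random list $\pi_1,\ldots,\pi_J$ of distinct indices in $\{1,\ldots,n\}$.
\end{itemize}
Let $a_k=a_1q^{k-1}$, where $a_1>0$ is chosen so that
\[
x_*=\sum_{k=1}^Ja_kv_k
\]
has norm one. Put $\rho_b=a_{bK+1}$, so that $\rho_{b(k)}/2\le a_k\le\rho_{b(k)}$. With $a_0=0$ and $v_0=0$, define
\[
e_k=\frac1\beta\sum_{l=k}^Ja_l,\qquad\gamma_k=a_{k-1}-a_k-e_k.
\]
For $k\ge2$, it follows from \eqref{par} that
\begin{equation}\label{margin}
\gamma_k\ge a_{k-1}\Big(1-q-\frac q{\beta(1-q)}\Big)\ge\frac{a_{k-1}}{4K}\ge\frac{\rho_{b(k-1)}}{8K}.
\end{equation}
Component $\pi_k$ carries the $k$-th \emph{link}
\[
\ell_{\pi_k}(x)=\tfrac13\big((v_{k-1}-v_k)^Tx-\gamma_k\big),
\]
and $\ell_i=0$ for all other $i$. All components share the \emph{wall}
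\begin{align*}
C_b&=\mathrm{conv}\big(\rho_b\B_b\cup\{K\rho_bv_k:b(k)=b\}\big),\\
\omega(x)&=\mathrm{dist}\Big(x,\prod_{b=0}^B(C_b+\rho_b\B_b)\Big).
\end{align*}
We combine the two by
\begin{align}
u_i(x)={}&L_0\min_{\lambda\ge0}\big\{\lambda^2+(\omega(x)-\lambda)_+^2+(\ell_i(x)-\lambda)_+^2\big\}\nonumber\\
&+\tfrac12\|x\|^2.\label{u}
\end{align}
If $\ell_i\le\omega/2$, the minimum is attained at $\lambda=\omega/2$ and equals $\omega^2/2$, so the link is invisible. If $\omega=0$, it equals $(\ell_i)_+^2/2$. Finally, we limit the growth at infinity. With $\Lambda=100n^2$, let
\begin{equation}\label{G}
G_i=\psi(u_i),\qquad
\psi(u)=\begin{cases}u,&u\le\Lambda,\\2\sqrt{\Lambda u}-\Lambda,&u>\Lambda.\end{cases}
\end{equation}

\subsection{Nesting the levels}
Take $S$ independent levels, marked by superscripts $s=1,\ldots,S$. We insert each level into a small ball around the point $x_*$ of the preceding one. Let
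\begin{equation}\label{scales}
\eta=\frac{\tau^B}2,\qquad\alpha=\frac{\eta^2}8,\qquad\delta=\frac\eta{16\Lambda}\ge q^{4M}.
\end{equation}
Let $\sigma(t)$ equal $0$ for $t\le-\alpha/2$, $(t+\alpha/2)^2/(2\alpha)$ for $|t|\le\alpha/2$, and $t$ for $t\ge\alpha/2$. Let $T_i^s$ be the affine tangent of $G_i^s$ at $x_*^s$. Starting from $F_i^S=G_i^S$, define for $s=S-1,\ldots,1$
\begin{align}
Z_i^s(x)&=\alpha+\delta^2F_i^{s+1}\big((x-x_*^s)/\delta\big),\nonumber\\
F_i^s&=T_i^s+Z_i^s+\sigma(G_i^s-T_i^s-Z_i^s).\label{nest}
\end{align}
The hard problem is \eqref{prob} with
\begin{equation}\label{hard}
f_i(w)=F_i^1(w)+\tfrac12\|w\|^2.
\end{equation}
The \emph{level coordinates} of $w$ are $y^1=w$ and $y^{s+1}=(y^s-x_*^s)/\delta$.

\section{Complexity analysis}\label{sana}
The first two lemmas show that \eqref{hard} is admissible and locate its minimizer. Assumption \ref{a1} is in force in Lemmas \ref{l1}--\ref{l4}.

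\begin{lem}\label{l1}
Each $G_i$ is nonnegative, convex, $L_1$-smooth and $\Lambda$-Lipschitz, with $G_i(0)\le\Lambda$. It is $1$-strongly convex on $x_*+\B$. Moreover, $\frac1n\sum_i\nabla G_i(x_*)=-x_*$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{ap1}.
\end{IEEEproof}

\begin{lem}\label{l2}
For every $S$, the functions \eqref{hard} are $1$-strongly convex and $\kappa$-smooth. We have $F_i^s(x)=G_i^s(x)$ whenever $\|x-x_*^s\|\ge\eta$. The $s$-th level coordinate of $w_*$ is within $2\delta$ of $x_*^s$. In particular, $1/2\le\|w_*\|\le2$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{ap2}.
\end{IEEEproof}

Next we describe what a method sees after finding $j$ links of a level, where $0\le j<M$. Let $C_b^{(j)}$ be defined like $C_b$, using only $v_1,\ldots,v_j$. Let $\omega^{(j)}$ and $G_i^{(j)}$ be built from these sets, with $\ell_i$ replaced by $0$ unless $i\in\{\pi_1,\ldots,\pi_j\}$. These truncated objects depend only on $v_1,\ldots,v_j$ and $\pi_1,\ldots,\pi_j$.

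Put $\theta=1/(40K)$, and let $\Pi$ be the orthogonal projector onto $\{v_1,\ldots,v_j\}^\perp$. For $y\in\R^d$, let $z_b$ be the projection of $y_{[b]}$ onto $C_b^{(j)}$. We call $y$ \emph{$j$-generic} if, for all $k>j$ and $b=b(k)$,
\begin{equation}\label{g1}
|v_k^Tz_b|\le\theta\|\Pi z_b\|,\quad|v_k^T(y_{[b]}-z_b)|\le\theta\|y_{[b]}-z_b\|,
\end{equation}
and if, for $b=\lceil j/K\rceil$,
\begin{equation}\label{g2}
|x_{*[b]}^Ty_{[b]}|\le\theta\|x_{*[b]}\|\,\|y_{[b]}\|.
\end{equation}

\begin{lem}\label{l3}
Conditioned on $v_1,\ldots,v_j$, a fixed point fails to be $j$-generic with probability at most $1/(8n^2Q)$.
\end{lem}
\begin{IEEEproof}
If $v$ is uniform on the unit sphere of $\R^r$, then $\Pr(|v^Ta|>\theta\|a\|)\le2e^{-r\theta^2/2}$ \cite[Lemma 2.2]{ball}. Each $v_k$ with $k>j$ is conditionally uniform on the unit sphere of $\Pi E_{b(k)}$, whose dimension is at least $D/2$. The block $b=\lceil j/K\rceil$ contains none of $v_1,\ldots,v_j$, so $x_{*[b]}$ has a uniform direction in $E_b$. There are at most $2J+1$ conditions. By \eqref{dim}, the failure probability is at most $3ne^{-D\theta^2/4}\le1/(8n^2Q)$.
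\end{IEEEproof}

\begin{lem}\label{l4}
Suppose that $y$ is $j$-generic. Then $G_i=G_i^{(j)}$ in a neighborhood of $y$ for every $i\ne\pi_{j+1}$, and
\begin{equation}\label{far}
\|y-x_*\|\ge0.8\,\tau^{\lceil j/K\rceil}>\eta.
\end{equation}
\end{lem}
\begin{IEEEproof}
We first compare the walls, using
\[
\omega(x)^2=\sum_b\big(\mathrm{dist}(x_{[b]},C_b)-\rho_b\big)_+^2.
\]
If $y_{[b]}\in C_b^{(j)}$, the $b$-th terms of $\omega^2$ and $(\omega^{(j)})^2$ both vanish near $y$. Otherwise $g=y_{[b]}-z_b$ is a nonzero outer normal of $C_b^{(j)}\supseteq\rho_b\B_b$ at $z_b$. By \eqref{g1}, every $k>j$ in this block satisfies
\[
g^Tz_b\ge\rho_b\|g\|>g^T(K\rho_bv_k).
\]
Hence $z_b$ is also the projection onto $C_b$. The strict inequality persists near $y$, since projections are continuous. Thus $\omega=\omega^{(j)}$ near $y$.

It remains to consider $i=\pi_k$ with $k\ge j+2$. Let $z'$ be the point of $\prod_b(C_b^{(j)}+\rho_b\B_b)$ nearest to $y$. Then $z'_{[b]}-z_b$ is a multiple of $y_{[b]}-z_b$ of norm at most $\rho_b$. Also $\|\Pi z_b\|\le\rho_b$, because $\Pi$ maps $C_b^{(j)}$ into $\rho_b\B_b$. So \eqref{g1} gives $|v_l^Tz'|\le2\theta\rho_{b(l)}$ for all $l>j$. By \eqref{margin},
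\[
(v_{k-1}-v_k)^Tz'\le4\theta\rho_{b(k-1)}<\gamma_k,
\]
that is, $\ell_i(z')<0$. Since $\|\nabla\ell_i\|\le1/2$ and $\|y-z'\|=\omega(y)$, we get $\ell_i(y)<\omega(y)/2$. Hence the link does not affect \eqref{u} near $y$.

Finally, $\|x_{*[b]}\|=\tau^b\|x_{*[0]}\|$ and $\|x_{*[0]}\|^2\ge1-\tau^2\ge3/4$. For $b=\lceil j/K\rceil\le B$, condition \eqref{g2} gives $\|y-x_*\|\ge\sqrt{1-\theta^2}\,\|x_{*[b]}\|$, which proves \eqref{far}.
\end{IEEEproof}

\subsection{Lower bound for strongly convex functions}
The following theorem is our main result.

\begin{thm}\label{t1}
Suppose that Assumption \ref{a1} holds and $0<\eps\le1/64$. Consider a method that makes at most $T$ visits and achieves \eqref{acc} with probability at least $2/3$ whenever all $f_i$ are $1$-strongly convex and $\kappa$-smooth on $\R^d$. Then
\[
T\ge c\Big(n+\frac{n\ln(1/\eps)}{\ln(1+\sqrt{n/\kappa})}\Big).
\]
\end{thm}
\begin{IEEEproof}
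Put $X=\ln(1/\eps)/\ln(1/q)$ and
\[
m=\min\{M,\lceil X/8\rceil\},\quad S=1+\Big\lfloor\frac X{16M}\Big\rfloor,\quad V=\Big\lfloor\frac{nm}{64}\Big\rfloor.
\]
We show that a deterministic method with $T+1\le SV/4$ succeeds on the random problem \eqref{hard} with probability at most $1/3$. The same then holds for randomized methods by averaging. We append to the method one more visit, consisting of a derivative query at its output $\hat w$.

\emph{Step 1: Simulating the oracle.} Let $f_i^{s,j}$ be obtained from \eqref{nest} and \eqref{hard} by starting the recursion at level $s$, with the truncated function $G_i^{(j)}$ of that level in place of $F_i^s$. It is strongly convex, since $z+\sigma(g-z)$ is convex and nondecreasing in $(g,z)$. It depends only on the levels before $s$ and on the first $j$ links of level $s$.

We keep a state $(s,j)$, initially $(1,0)$, and process each call $(i,h)$ as follows.
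\begin{enumerate}
\item If the call belongs to the $(V+1)$-th visit seen by level $s$, the level ends and is called \emph{slow}.
\item Otherwise, if $i=\pi_{j+1}^s$, increase $j$ by one. If now $j=m$, the level ends.
\item Otherwise, compute $w=\arg\min(f_i^{s,j}+h)$. If its $s$-th level coordinate is not $j$-generic, the level ends.
\item Otherwise, answer the call using $f_i^{s,j}$.
\end{enumerate}
When a level ends, we pass to $(s+1,0)$ and process the same call again. We stop if level $S$ ends.

Every answer given in this way is the true one. Indeed, $i\ne\pi_{j+1}^s$ after item 2, because the indices are distinct. Lemmas \ref{l2} and \ref{l4} then show that $F_i^s$ equals the truncated function near the level coordinate of $w$. Hence $f_i=f_i^{s,j}$ near $w$. So $w$ is a local, and therefore the global, minimizer of $f_i+h$, and all derivatives agree there.

\emph{Step 2: The method must pass all levels.} Suppose that the appended call is answered in a state $(s,j)$ with $s\le S$. By \eqref{par}, $\tau^{\lceil j/K\rceil}\ge q^j/2$. Lemma \ref{l2}, \eqref{far} and \eqref{scales} give
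\begin{align*}
\|\hat w-w_*\|&\ge\delta^{s-1}\big(0.8\,\tau^{\lceil j/K\rceil}-2\delta\big)\\
&\ge\tfrac18q^{4M(s-1)+j}\|w_*\|.
\end{align*}
Here $4M(s-1)\le X/4$ and $j\le m-1<X/8$. The relative error thus exceeds $\sqrt\eps/8\ge\eps$. So the method succeeds only if all $S$ levels end.

\emph{Step 3: A level is usually slow.} Condition on the data of the levels before $s$. They determine whether level $s$ is reached and the transcript up to that moment. Consider the auxiliary run of level $s$ in which the genericity test is omitted. It coincides with the actual run until a test fails.

In the auxiliary run, each point computed in state $(s,j)$ is determined by the indices $\pi_k$ and by $v_1,\ldots,v_j$. The same is true of the event that the run is in that state at a given call. There are at most $VQ\le n^2Q$ calls. By Lemma \ref{l3}, some point is nongeneric with probability at most $1/8$.

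When the auxiliary run enters state $(s,j)$, the index $\pi_{j+1}$ is uniform among $n-j\ge n/2$ candidates, and the answers do not depend on it until it is called. So it is among the first $n/32$ distinct candidates tried with probability at most $1/16$. Call the state \emph{short} in this case.

Each candidate tried in a state accounts for its own visit. These visits differ from state to state, since for $j\ge1$ the state begins during a visit to $\pi_j$, which is no longer a candidate. Reaching $j=m$ within $V$ visits therefore requires at least $m/2$ short states. By Markov's inequality, this has probability at most $1/8$. Altogether, level $s$ ends without being slow with probability at most $1/4$.

\emph{Step 4: Counting.} A slow level answers the last calls of $V$ visits, so at most $(T+1)/V\le S/4$ levels are slow. Success thus requires at least $3S/4$ levels to end without being slow. By Step 3 and Markov's inequality, this has probability at most $1/3$.

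Consequently, $T>SV/4-1\ge nSm/1024$. Moreover, $Sm\ge\max\{1,X/16\}$. If $\beta\ge8$, then $\ln(1/q)=(\ln2)/K=O(\sqrt{n/\kappa})$. If $\beta<8$, then $\ln(1/q)=\ln\max\{2,8/\beta\}$. In both cases $\ln(1/q)=O\big(\ln(1+\sqrt{n/\kappa})\big)$, and the result follows.
\end{IEEEproof}

Taking $Q=1$ and recalling the upper bounds of \cite{katyusha,hannah}, we obtain the exact order of the complexity.

\begin{cor}\label{c1}
Suppose that Assumption \ref{a1} holds with $Q=1$ and $\eps\le\min\{1/64,1/\kappa\}$. The least number of calls that guarantees \eqref{acc} with probability $2/3$ is $\Theta(N)$. It is attained with component gradients and scalar stepsizes.
\end{cor}

\subsection{Lower bounds without strong convexity}
Strong convexity implies the quadratic growth condition used in \cite{yu}, with the same modulus. Theorem \ref{t1} therefore applies to that class unchanged. For general convex functions, we obtain the bound of \cite[Theorem 7]{ws} in a much smaller dimension.

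\begin{cor}\label{c2}
Consider problems with convex $L$-smooth components and a minimizer of norm at most $R$. Suppose that Assumption \ref{a1} holds for $\kappa=2^{-17}LR^2/\eps$. Then guaranteeing $P(\hat w)-\min P\le\eps$ with probability $2/3$ requires $\Omega\big(n+\sqrt{nLR^2/\eps}\big)$ visits.
\end{cor}
\begin{IEEEproof}
Apply the method to $\frac{LR^2}{4\kappa}f_i(2w/R)$, with $f_i$ as in \eqref{hard}. In the original variables, its output has objective gap at most $2^{-15}$. Its distance from $w_*$ is thus at most $1/128\le\|w_*\|/64$. The proof of Theorem \ref{t1} and the inequality $\ln(1+x)\le x$ give the claim.
\end{IEEEproof}

\subsection{Sharpness of the dimension}
We now show that a variable metric does save visits when $d$ is well below $\kappa/n$. The method follows a central path and refreshes the local model of a component only when it becomes stale. Such lazy updates go back to Karmarkar \cite{karmarkar}, and their use for finite sums is developed in \cite{lsz} and discussed in \cite{dong}. The path comes from the entropic barrier \cite{be}. We claim no novelty for these ideas, and give the proof because we need to count visits.

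Suppose for now that the $f_i$ are convex and $1$-Lipschitz on $\B$ with $f_i(0)=0$. For $\xi_i=(t,p_i)$ with $t>0$ and $p_i\in\R^d$, let
\[
A_i(\xi_i)=\ln\int_{\B}\int_{f_i(x)}^\infty e^{p_i^Tx-tz}\,dz\,dx,
\]
and let $\mathcal D_i(\xi_i)$ be the distribution of $(x,z)$ with density proportional to the integrand. Put $A(\xi)=\sum_iA_i(\xi_i)$, and let $\|\cdot\|_\xi$ be the norm induced by the Hessian at $\xi$. Let $\mathcal M_t$ be the affine set on which all first coordinates equal $t$ and $\sum_ip_i=0$. Let $\xi(t)$ minimize $A$ on $\mathcal M_t$.

The functions $A_i$ are self-concordant, because a centered log-concave variable $Y$ satisfies $\E Y^3\le2(\E Y^2)^{3/2}$ \cite{be}. We use two standard consequences \cite[Section 4.1]{nesterov}. With $\varrho=\|\xi'-\xi\|_\xi$, we have
\begin{equation}\label{sc}
A(\xi')-A(\xi)-\nabla A(\xi)^T(\xi'-\xi)\ge\varrho-\ln(1+\varrho),
\end{equation}
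and, if $\varrho<1$, the norms at $\xi$ and $\xi'$ agree up to the factor $1/(1-\varrho)$. The same holds for each $A_i$.

\begin{lem}\label{l5}
Let $\nu=n(d+1)$. Then $\|\xi'(t)\|_{\xi(t)}\le\sqrt\nu/t$. The mean $\bar x(t)$ of $x$ under $\mathcal D_i(\xi_i(t))$ does not depend on $i$, and $P(\bar x(t))-\min_{\B}P\le(d+1)/t$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{ap3}.
\end{IEEEproof}

Fix $0<\eps\le1/2$, $r=1/100$ and $\zeta=10^{-5}\eps^2$. Below, ``polynomial'' means polynomial in $n$, $d$ and $1/\eps$.

\begin{lem}\label{l6}
Let $a_i=(t,p_i)$ have polynomially bounded norm. Except with any prescribed inverse polynomial probability, one visit of polynomial length yields a matrix $H_i$ and a continuous function $\hat A_i$ such that
\[
0.9\nabla^2A_i(a_i)\preceq H_i\preceq1.1\nabla^2A_i(a_i)
\]
and $|\hat A_i(\xi_i)-A_i(\xi_i)+A_i(a_i)|\le\zeta/(2n)$ whenever $\|\xi_i-a_i\|_{H_i}\le10r$.
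\end{lem}
\begin{IEEEproof}
See Appendix \ref{ap4}.
\end{IEEEproof}

\begin{algorithm}
\DontPrintSemicolon
\caption{Path following with lazy metrics}\label{alg}
Set $t=\zeta/(2n)$ and $\xi_i=a_i=(t,0)$ for all $i$;\;
Visit every component to obtain $H_i$ and $\hat A_i$;\;
\While{$t<2(d+1)/\eps$}{
$t\leftarrow t\big(1+r/(2\sqrt\nu)\big)$;\;
Let $\xi$ minimize $\sum_i\hat A_i(\xi_i)$ over $\mathcal M_t$ subject to $\|\xi_i-a_i\|_{H_i}\le10r$ for all $i$;\;
\For{each $i$ with $\|\xi_i-a_i\|_{H_i}>r$}{
Set $a_i=\xi_i$ and visit $i$ to renew $H_i$ and $\hat A_i$;\;}}
\textbf{Output:} the average of polynomially many samples of $x$ from $\mathcal D_1(\xi_1)$;
\end{algorithm}

\begin{thm}\label{t2}
For convex $1$-Lipschitz components on $\B$, with probability at least $2/3$, Algorithm \ref{alg} returns $\hat w$ with $P(\hat w)-\min_{\B}P\le\eps$ after $O(n\sqrt d\ln(nd/\eps))$ visits of polynomial length. For $L$-smooth $\mu$-strongly convex components, \eqref{acc} is achieved with the same probability after $O(n\sqrt d\ln(nd\kappa/\eps))$ visits, of length polynomial in $n,d,\kappa,1/\eps$.
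\end{thm}
\begin{IEEEproof}
We argue on the event that all estimates are accurate, and show by induction that each iterate satisfies
\begin{equation}\label{inv}
A(\xi)-A(\xi(t))\le\zeta.
\end{equation}
Let $\phi(p)$ be the logarithm of the average of $e^{p^Tx}$ over $\B$. Then $\phi(p)\ge\max\{0,\|p\|/2-d\ln4\}$, and $A_i(t,p)$ differs from $\phi(p)+\ln(\mathrm{vol}(\B)/t)$ by at most $t$. This proves \eqref{inv} at the start. It also shows that \eqref{inv} bounds all $\|p_i\|$ polynomially, as Lemma \ref{l6} requires.

By \eqref{sc}, inequality \eqref{inv} implies $\|\xi-\xi(t)\|_{\xi(t)}\le r$. Let $t_+$ be the next parameter. Integrating the bound of Lemma \ref{l5} gives $\|\xi(t_+)-\xi(t)\|_{\xi(t)}\le r$. At the start of an iteration we have $\|\xi_i-a_i\|_{H_i}\le r$, so the $H_i$-norm and the norm at $\xi_i(t)$ agree up to a factor $2$. Hence $\|\xi_i(t_+)-a_i\|_{H_i}\le5r$, and $\xi(t_+)$ is feasible for the subproblem. The accuracy of the $\hat A_i$ now gives \eqref{inv} for the next iterate $\xi_+$.

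It follows that $\|\xi_+-\xi\|_{\xi(t)}\le4r$. By the Cauchy-Schwarz inequality,
\[
\sum_i\|\xi_{+,i}-\xi_i\|_{H_i}\le8r\sqrt n.
\]
A component is revisited only after its block has moved by more than $r$. There are $O(\sqrt{nd}\ln(nd/\eps))$ iterations, which gives the stated number of visits.

The left side of \eqref{inv} is the sum over $i$ of the relative entropies of $\mathcal D_i(\xi_i(t))$ with respect to $\mathcal D_i(\xi_i)$. By Pinsker's inequality, the final mean of $x$ under $\mathcal D_1(\xi_1)$ is within $\sqrt{2\zeta}\le\eps/4$ of $\bar x(t)$. One more visit estimates this mean to within $\eps/4$. Lemma \ref{l5} then proves the first claim.

For the second claim, one pass computes $R=\|\nabla P(0)\|/\mu$, which satisfies $R/\kappa\le\|w_*\|\le R$. If $R>0$, we apply the first claim with accuracy $\eps^2/(4\kappa^3)$ to
\[
\frac{f_i(Rx)-f_i(0)-R(\nabla f_i(0)-\nabla P(0))^Tx}{2LR^2}.
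\]
These functions are $1$-Lipschitz on $\B$, and strong convexity yields \eqref{acc}.
\end{IEEEproof}

\begin{cor}\label{c3}
Let $n\ge\max\{3200,d\}$, $\kappa\ge30$ and $\eps\le1/64$. Let $Q$ be a sufficiently large fixed polynomial in $n,\kappa,1/\eps$. Up to a factor $O(\ln(n\kappa/\eps))$ in either direction, the least number of visits that guarantees \eqref{acc} with probability $2/3$ is
\[
n+\min\{\sqrt{n\kappa},\,n\sqrt d\}.
\]
\end{cor}
\begin{IEEEproof}
The upper bound follows from \cite{katyusha} and Theorem \ref{t2}. Let $d_0=2C\ln n\ln(nQ)$, with $C$ from Assumption \ref{a1}. If $d\ge d_0$, apply Theorem \ref{t1} with the condition number $\min\{\kappa,nd/d_0\}$. If $d<d_0$, a lower bound $\Omega(n)$ suffices. To obtain it, take $f_i=\frac12\|w\|^2$ and add $\pm n$ times the first coordinate, with a random sign, to one random component. A successful method must call that component with probability at least $1/3$.
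\end{IEEEproof}

\section{Conclusion}\label{send}
For $30\le\kappa\le n^2$ and large $n$, the high-dimensional complexity of smooth strongly convex finite sums is already reached in dimension $O((1+\kappa/n)\ln^2n)$, however small the target accuracy. In this range, no choice of metric improves the worst-case order attained with scalar stepsizes. When visits are counted, an improvement becomes possible once $d$ falls below $\kappa/n$ by logarithmic factors. Theorem \ref{t2} makes no such claim for single calls or for running time.

Our constants are too large for the theorem to apply literally to the data sets of \cite{yu}. The hard functions have Lipschitz gradients but discontinuous Hessians, and they are not losses of linear models. The results are therefore compatible with the gains observed on logistic regression. They show that a proof of such gains must use structure beyond smoothness, strong convexity and $d\ll n$.

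\appendices
\section{Proof of Lemma \ref{l1}}\label{ap1}
The expression minimized in \eqref{u} is jointly convex in $(x,\lambda)$, so $u_i$ is $1$-strongly convex. Also $\sqrt{u_i}$ is convex, being a partial minimum of the Euclidean norm of nonnegative jointly convex functions. Since $s\mapsto\psi(s^2)$ is convex and increasing for $s\ge0$, the function $G_i$ is convex.

For fixed $\lambda$, the term $(\omega-\lambda)_+^2$ is a squared distance to a convex set and is $2$-smooth. The term $(\ell_i-\lambda)_+^2$ is $\frac49$-smooth. So at every point, $u_i$ is touched from above by an $L_1$-smooth function. Being convex, $u_i$ is itself $L_1$-smooth. As $\psi$ is concave with $0\le\psi'\le1$,
\begin{align*}
G_i(y)&\le G_i(x)+\psi'(u_i(x))(u_i(y)-u_i(x))\\
&\le G_i(x)+\nabla G_i(x)^T(y-x)+\tfrac{L_1}2\|y-x\|^2,
\end{align*}
and $G_i$ is $L_1$-smooth too. Nonnegativity gives $\|\nabla u_i\|^2\le2L_1u_i$. Hence $\|\nabla G_i\|\le\sqrt{2L_1\Lambda}\le\Lambda$, and $\sqrt{u_i}$ is Lipschitz with constant $\sqrt{L_1/2}\le n$.

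Since $a_k\le\rho_{b(k)}$, we have $x_{*[b]}\in C_b$, and $\omega$ vanishes near $x_*$. There $u_i=\frac{L_0}2(\ell_i)_+^2+\frac12\|x\|^2$, and $\ell_{\pi_k}(x_*)=e_k/3$. Using $e_k\le2K/\beta$ and $K^2/\beta\le18n$, we get
\[
u_i(x_*)\le4nK^2/\beta+\tfrac12\le81n^2.
\]
So $u_i\le\Lambda$ and $G_i=u_i$ on $x_*+\B$, which contains the origin. Finally, with $e_{J+1}=0$,
\begin{align*}
\frac1n\sum_i\nabla G_i(x_*)&=x_*+2\beta\sum_{k=1}^Je_k(v_{k-1}-v_k)\\
&=x_*-2\beta\sum_{k=1}^J(e_k-e_{k+1})v_k=-x_*.
\end{align*}

\section{Proof of Lemma \ref{l2}}\label{ap2}
We prove by downward induction on $s$ that $F_i^s$ is convex and $7L_1$-smooth, that $F_i^s\ge G_i^s$, and that equality holds where $\|x-x_*^s\|\ge\eta$. These properties imply that $F_i^s$ is $\Lambda$-Lipschitz, since it is convex and agrees with a $\Lambda$-Lipschitz function outside a ball. They also imply $0\le F_i^s(x)\le\Lambda(1+\|x\|)$.

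The case $s=S$ is Lemma \ref{l1}. For $s<S$, drop the indices and write $\Delta=G-T$ and $\varrho=\|x-x_*\|$. The function $z+\sigma(g-z)$ is convex, nondecreasing in both arguments, and at least $g$. Hence $F$ is convex and $F\ge G$. The induction hypothesis gives
\begin{equation}\label{Z}
\alpha\le Z\le\alpha+\frac\eta{16}(\delta+\varrho),\qquad\|\nabla Z\|\le\frac\eta{16}.
\end{equation}

If $\varrho\ge\eta$, then Lemma \ref{l1} and convexity give $\Delta\ge\eta\varrho/2$, while $Z+\alpha/2\le5\eta\varrho/16$. So $F=G$ there. If $\varrho\le4\delta$, then $\Delta\le8L_1\delta^2<\alpha/2$, and so
\begin{equation}\label{inner}
F=T+Z.
\end{equation}
In this region $F$ is $7L_1$-smooth by induction.

If $\varrho>2\delta$, the argument of $F_i^{s+1}$ has norm greater than $2$. There $F_i^{s+1}=G_i^{s+1}$, so $Z$ is locally $L_1$-smooth. This is what keeps the constants from accumulating. We have
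\[
\nabla F=\nabla T+\sigma'\nabla\Delta+(1-\sigma')\nabla Z,
\]
where $\sigma'=\sigma'(\Delta-Z)\in[0,1]$. The local Lipschitz constant of $\nabla F$ is thus at most $L_1$ where $|\Delta-Z|>\alpha/2$, and at most $L_1+\|\nabla\Delta-\nabla Z\|^2/\alpha$ elsewhere. In the latter case $\varrho<\eta$, so \eqref{Z} gives $Z\le2\alpha$ and $\Delta\le5\alpha/2$. Therefore $\|\nabla\Delta\|^2\le2L_1\Delta\le5L_1\alpha$ and $\|\nabla Z\|^2\le\alpha/32$. The constant is at most $7L_1$, which completes the induction. As $7L_1+1\le\kappa$, the $f_i$ are admissible.

Let $w^s$ minimize $P^s=\frac1n\sum_iF_i^s+\frac12\|\cdot\|^2$. Lemma \ref{l1} gives $w^S=x_*^S$. For $\|y\|\le4$, the same lemma and \eqref{inner} give
\[
P^s(x_*^s+\delta y)=\text{const}+\delta^2P^{s+1}(y).
\]
By induction and convexity, $w^s=x_*^s+\delta w^{s+1}$ and $\|w^s\|\le2$. Thus the $w^s$ are the level coordinates of $w_*=w^1$.

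\section{Proof of Lemma \ref{l5}}\label{ap3}
Let $\Omega$ be the convex set of all $Y=(-z,x)$ with $x\in\B$ and $z\ge f_i(x)$. For $s>0$, put
\[
g(s)=A_i(s\xi_i)+(d+1)\ln s=\ln\int_{s\Omega}e^{\xi_i^TY}dY.
\]
Marginals of log-concave functions are log-concave \cite{prekopa}, so $g$ is concave. From $g''(1)\le0$ we get $\|\xi_i\|_{\xi_i}^2\le d+1$. From $g'(1)\ge\lim_{s\to\infty}g(s)/s$ we get
\begin{equation}\label{gap}
\E[tz-p_i^Tx]\le\min_{x\in\B}\{tf_i(x)-p_i^Tx\}+d+1.
\end{equation}

The gradient $\nabla A(\xi(t))$ is orthogonal to the subspace $\mathcal M_0$ for all $t$. Differentiating shows that $\xi'(t)$ has the least local norm in $\mathcal M_1$. Since $\xi(t)/t\in\mathcal M_1$, we obtain $\|\xi'(t)\|_{\xi(t)}\le\sqrt\nu/t$. The same orthogonality says that the means $\nabla_{p_i}A_i$ coincide. Averaging \eqref{gap} over $i$, and using $\sum_ip_i=0$ and $f_i(\bar x(t))\le\E z$, proves the last claim.

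\section{Proof of Lemma \ref{l6}}\label{ap4}
A density proportional to $e^{-U}$ on $\B$, with $U$ convex and $\Gamma$-Lipschitz, can be sampled to total variation error $\chi$ using a number of evaluations of $U$ polynomial in $d,\Gamma,1/\chi$ \cite{lv}. Under $\mathcal D_i(a_i)$, the variable $x$ has such a density and $z-f_i(x)$ is an independent exponential variable. By coupling, we may therefore assume that a visit provides polynomially many exact independent samples of $Y=(-z,x)$.

The covariance of $Y$ is $\nabla^2A_i(a_i)$. Standardized log-concave variables have bounded fourth moments. By Chebyshev's inequality, the sample covariance can thus serve as $H_i$.

It remains to estimate $A_i(a_i+u)-A_i(a_i)=\ln\E e^{u^TY}$ for $\|u\|_{a_i}\le1/8$, a region that contains the required one. There self-concordance gives
\[
\frac{\E e^{2u^TY}}{(\E e^{u^TY})^2}=e^{A_i(a_i+2u)-2A_i(a_i+u)+A_i(a_i)}\le2.
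\]
Split the samples into an odd number of groups of size $\Theta(n^2/\zeta^2)$. Let $\hat A_i(a_i+u)$ be the median of the logarithms of the group averages of $e^{u^TY}$. For fixed $u$, its error exceeds $\zeta/(4n)$ with probability exponentially small in the number of groups.

After subtracting $u^T\E Y$, the estimate and its target are Lipschitz in the norm $\|\cdot\|_{a_i}$, with constant at most $1+\max_l\|Y_l-\E Y\|_{\nabla^2A_i(a_i)^{-1}}$. By Markov's inequality, this constant is polynomial with the required probability. A net of inverse polynomial mesh has a cardinality whose logarithm is $O(d\ln(nd/\eps))$. A union bound over it, with polynomially many groups, gives the uniform estimate.

\end{document}
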